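\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\View}{\mathcal{V}}
\newcommand{\Prot}{\mathcal{P}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Summation from Shuffling with $O(1+\sigma/\log(n\sigma))$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balle et al.\ and Ghazi et al.\ proved that $n$ parties can add elements of a fixed finite abelian group, with statistical security $2^{-\sigma}$, by each sending $O(1+\sigma/\log n)$ messages through a shuffler. The lower bound of Ghazi et al.\ is $\Omega(1+\sigma/\log(n\sigma))$. We give a one-round protocol with $O(1+\sigma/\log(n\sigma))$ messages per party, for every abelian group of order up to $2^{\sigma^{0.99}}$. For a fixed number of parties, this lowers the message count from linear in $\sigma$ to $O(\sigma/\log\sigma)$. Unlike the earlier protocols, ours can return a wrong sum, with probability at most $2^{-\sigma^{0.99}}$. We show that its message count is optimal even among protocols that err with probability $1/4$. We also show that such an error does not yield a sublinear count over any fixed message alphabet.
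\end{abstract}

\section{Introduction}

Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{ikos} discovered that an anonymous channel is enough to add private values securely in one round. Each of $n\ge2$ users holds an element of an abelian group of order $m$, writes it as a sum of $k$ random shares, and submits the shares anonymously. With $k=O(\sigma+\log m+\log n)$, input vectors with equal sums produce multisets of shares within statistical distance $2^{-\sigma}$. This is known as the \emph{IKOS protocol}.

The protocol later became a basic tool in the shuffle model of differential privacy~\cite{prochlo,cheu}, where it gives accurate private summation~\cite{bbgn0,gpv}. This prompted a closer look at its cost. Balle, Bell, Gasc\'on and Nissim~\cite{bbgn,bbgn2} proved that for $n\ge19$ it is enough to take
\begin{equation}\label{eq:old}
k=\max\left\{4,\ \left\lceil\frac{2\sigma+\log m}{\log n-\log e}+2\right\rceil\right\}.
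\end{equation}
Ghazi, Manurangsi, Pagh and Velingker~\cite{gmpv} independently obtained the same order of magnitude over finite fields. They also proved that one-round protocols that always output the sum need
\[
k=\Omega\left(1+\frac{\log m}{\log n}+\frac{\sigma}{\log(n\sigma)}\right).
\]
More recent work has reduced the cost under computational assumptions~\cite{comp}. For statistical security, we know of no published asymptotic improvement on the worst-case message count~\eqref{eq:old}.

The two bounds separate when $\sigma$ is superpolynomial in $n$. For two users adding two bits, one is linear in $\sigma$ and the other is of order $\sigma/\log\sigma$. The linear bound looks natural. There are at most $4^k$ ways to attribute $2k$ messages to two users, so one might expect the server to keep an advantage of $2^{-O(k)}$.

We show that the advantage can be made $k^{-\Omega(k)}$. For every finite abelian group, and with error probability $2^{-\kappa}$ in the output, it suffices to send
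\[
k=O\left(1+\frac{\sigma+\log m}{\log\big(n+\sigma/(\kappa+\log m)\big)}\right)
\]
messages. This is never worse than~\eqref{eq:old} by more than a constant factor. When $\kappa+\log m\le\sigma^{1-\Omega(1)}$ it is $O(1+\sigma/\log(n\sigma))$, which we prove optimal. All users run the same randomizer, and there is no shared randomness or computational assumption.

The idea is as follows. Additive shares leak on rare transcripts, and we arrange that they leak only when a very large number of shares take the same value. Each share also carries a key bit, encoded so that the bits become unreadable in exactly that situation. The key encrypts the only message that depends on the input.

The result has three limitations. First, the IKOS protocol is always correct and ours has a negligible error. We leave open whether the same count is possible with no error, or with error $2^{-\sigma}$. Second, we use a single shuffler, as in~\cite{ikos,gmpv}, whereas~\eqref{eq:old} also holds with a separate shuffler for each share. Third, our constants are very large, so the improvement is asymptotic.

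\section{Preliminaries}\label{sec:prelim}

Throughout, $\G$ is an abelian group of order $m\ge2$, logarithms are in base $2$, and $\TV$ is total variation distance.

In a \emph{$k$-message protocol}, user $i$ applies a randomizer to $x_i\in\G$, using private coins, and obtains at most $k$ messages from a finite alphabet. The server's view $\View(\vec x)$ is the multiset of all messages. The protocol has
\begin{enumerate}
\item \emph{worst-case security $\sigma$} if $\TV(\View(\vec x),\View(\vec x'))\le2^{-\sigma}$ whenever $\sum_ix_i=\sum_ix'_i$;
\item \emph{error $\beta$} if, for every $\vec x$, the server outputs $\sum_ix_i$ with probability at least $1-\beta$.
\end{enumerate}

We identify a multiset with a monomial, using one variable for each symbol. A distribution on multisets, or more generally a complex measure, is then a polynomial. The union of independent multisets corresponds to the product of polynomials. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. Thus $\|PP'\|\le\|P\|\,\|P'\|$, and $\TV(P,P')=\frac12\|P-P'\|$ for distributions. Finally, $h_D$ is the sum of all monomials of degree $D$ in its arguments, and $\one$ is the all-ones point.

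\section{Our results}

Our protocol $\Prot_{q,d}$ depends on a large prime $q$ and an integer $d\ge8\log m$. Put
\[
\omega=e^{2\pi\mathrm{i}/q},\qquad D=q^9,\qquad \ell=dq^2,\qquad R=40\ell,
\]
and fix a prime $p\in[q^{8.8},2q^{8.8}]$. Messages are grouped into $R$ \emph{lanes}. We first describe the four ingredients. Section~\ref{sec:defined} shows that they are well defined.

\paragraph{Tokens.} A \emph{token} has a label $j\in\F_q$ and a bit $b\in\{0,1\}$. To send it in lane $t$, draw $y$ uniformly from $\F_p^D\setminus\{0\}$, and then draw $y'$ uniformly from $\F_p^D$ subject to $\langle y,y'\rangle=b$. Submit the two messages $(t,j,\mathsf{left},y)$ and $(t,j,\mathsf{right},y')$.

\paragraph{Packets.} Let the variables $X_j$ and $Y_j$ stand for tokens with label $j$ and bit $0$ and $1$ respectively. Define
\[
U_j=\frac{X_j+Y_j}2,\qquad B_j=\frac{X_j-Y_j}2,\qquad L_j=U_j^2+\frac{B_j^2}q,\qquad \tilde L_j=B_j^2+\frac{U_j^2}q .
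\]
Here $L_j$ is a distribution on pairs of tokens with slightly correlated bits, and $\tilde L_j$ is obtained from it by negating $Y_j$. Let $\mathcal Q$ be the list of the $q(q-1)^2$ real quartic forms
\[
Q=(F_j-\xi F_{j'})(F_j-\bar\xi F_{j'}),\qquad 0\le j<j'<q,\quad \xi\in\{\omega,\dots,\omega^{q-1}\},\quad F\in\{L,\tilde L\}.
\]
A \emph{packet} is a random multiset of tokens with distribution $S\cdot C$, where
\[
S=\binom{D+q-1}{q-1}^{-1}h_D(L_0,\dots,L_{q-1}),\qquad
C=\prod_{Q\in\mathcal Q}\frac{Q}{Q(\one)}\left(\frac{U_j+U_{j'}}2\right)^{384q^4-4}.
\]
In each factor of $C$, the labels $j,j'$ are those of $Q$. To sample from $S$, choose a uniform solution of $e_0+\dots+e_{q-1}=D$ in nonnegative integers, and draw $e_j$ pairs from $L_j$.

\paragraph{Rounding.} Let $r=(q-1)/2$. For $z=e^{2\pi\mathrm{i}\theta}$, the random element $\Round(z)\in\F_q$ equals $j$ with probability proportional to $\cos^{2r}(\pi(\theta-j/q))$.

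\paragraph{Public parameters.} Fix characters $\chi_1,\dots,\chi_d$ of $\G$ and matrices $\Gamma\in\F_q^{d\times R}$ and $H\in\F_2^{2\ell\times R}$ with the following properties.
\begin{itemize}
\item[(P1)] $\sum_s|\chi_s(g)-\chi_s(g')|^2\ge d$ for all distinct $g,g'\in\G$.
\item[(P2)] For all nonzero $u\in\F_q^d$ and $v\in\F_2^{2\ell}$, at least $R/8$ indices $t$ have both $(u^\top\Gamma)_t\ne0$ and $(v^\top H)_t\ne0$.
\item[(P3)] In the last $\ell$ rows of $H$, any $R/1000$ or fewer columns are linearly independent.
\end{itemize}

\paragraph{The randomizer.} A user with input $x$ does the following.
\begin{enumerate}
\item Form $w\in\F_q^d$ by drawing $w_s=\Round(\chi_s(x))$ independently for $s\in[d]$.
\item Send an independent packet in each lane $t\in[R]$. Let $Z_t\in\F_q$ be the sum of its labels and $K_t\in\F_2$ the sum of its bits.
\item Put $c=w-\Gamma Z$ and choose independent uniform \emph{slots} $\nu_1,\dots,\nu_d\in[q]$. Let $E(c)\in\F_2^\ell$ be the indicator vector of the subset $\{(s,\nu_s,c_s):s\in[d]\}$ of $[d]\times[q]\times\F_q$. Send the \emph{final message}
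\[
f=(E(c),0)+HK\in\F_2^{2\ell}.
\]
\end{enumerate}
The server's computation is given in Section~\ref{sec:correct}. Our main technical result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $q_0$ with the following property. For all $n\ge2$, all primes $q\ge\max\{q_0,n^{20}\}$ and all $d\ge8\log m$, the protocol $\Prot_{q,d}$ uses $k\le200\,dq^{11}$ messages, has error $2e^{-d/512}$, and has worst-case security
\[
\sigma=\tfrac18\,dq^{11}\log q .
\]
\end{theorem}

Each message therefore contributes $\Omega(\log q)$ bits of security, where $q$ may be as large as we like. In~\eqref{eq:old} each message contributes about $\frac12\log n$ bits. Choosing $q$ and $d$ gives the bound stated in the introduction.

\begin{corollary}\label{cor:main}
For every finite abelian group $\G$, every $n\ge2$ and all $\sigma,\kappa\ge1$, there is a protocol with worst-case security $\sigma$, error $2^{-\kappa}$ and
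\[
k=O\left(1+\frac{\sigma+\log m}{\log\big(n+\sigma/(\kappa+\log m)\big)}\right)
\]
messages, where the implied constant is absolute. In particular, for fixed $\eta>0$, if $\kappa$ and $\log m$ are at most $\sigma^{1-\eta}$, then $k=O_\eta(1+\sigma/\log(n\sigma))$.
\end{corollary}

The lower bound of~\cite{gmpv} is stated for protocols without error, so we extend it. We also show that the gain does not come from the error alone.

\begin{theorem}\label{thm:lower}
Consider a $k$-message protocol with worst-case security $\sigma\ge1$ and error $1/4$, in which different users may use different randomizers.
\begin{itemize}
\item[(a)] We have $\sigma\le k\log(8nk)+2$. Hence $k=\Omega(1+\sigma/\log(n\sigma))$.
\item[(b)] If the message alphabet has $N$ symbols, then $k=\Omega(\sigma/\log(nN))$.
\end{itemize}
\end{theorem}

By part (a), the optimal number of messages is $\Theta_\eta(1+\sigma/\log(n\sigma))$ whenever $2\le\kappa\le\sigma^{1-\eta}$ and $\log m\le\sigma^{1-\eta}$. By part (b), for fixed $n$ and $\G$, any protocol whose messages are group elements needs $\Omega(\sigma)$ of them. This covers additive shares with any joint distribution.

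\section{The proof}

Section~\ref{sec:outline} derives Theorem~\ref{thm:main} from lemmas proved in Sections~\ref{sec:defined}--\ref{sec:correct}. Section~\ref{sec:params} proves Corollary~\ref{cor:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Up to the end of Section~\ref{sec:correct}, we assume the hypotheses of Theorem~\ref{thm:main} with $q_0$ sufficiently large.

\subsection{Proof outline}\label{sec:outline}

We use two ring homomorphisms on polynomials in the token variables. The first, $\Phi$, replaces each variable by the distribution of the two messages that encode the token in a given lane. It satisfies $\|\Phi(P)\|\le\|P\|$. The second, defined for $a\in\F_q$ and $b\in\F_2$, is the \emph{twist}
\[
\tau_{a,b}:\qquad X_j\mapsto\omega^{aj}X_j,\qquad Y_j\mapsto(-1)^b\omega^{aj}Y_j .
\]
It multiplies the coefficient of a multiset with label sum $Z$ and bit sum $K$ by $\omega^{aZ}(-1)^{bK}$, so it preserves norms. Security is governed by the quantity
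\begin{equation}\label{eq:delta}
\delta=\max_{a\ne a',\ b'}\big\|\Phi\big(\tau_{a,1}S\cdot\tau_{a',b'}C\big)\big\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:polya}, a packet has at most $2D+q^8$ tokens. So
\[
k\le2R(2D+q^8)+1\le5RD=200\,dq^{11}.
\]
Lemma~\ref{lem:lane} bounds the distance between the views on two inputs with equal sums by $8^{\ell n}\delta^{R/8}$. Lemma~\ref{lem:cancel} gives $\delta\le q^{-D/20}$. The distance is therefore at most
\[
8^{ndq^2}\,q^{-dq^{11}/4}\le q^{-dq^{11}/8}.
\]
The error bound is Lemma~\ref{lem:correct}.
\end{proof}

\subsection{Existence of the ingredients}\label{sec:defined}

The forms in $\mathcal Q$ can have negative coefficients. The powers of $U_j+U_{j'}$ in $C$ remove them, by P\'olya's theorem~\cite{polya}. The computation below follows the quantitative version of Powers and Reznick~\cite{pr}.

\begin{lemma}\label{lem:polya}
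Every $Q\in\mathcal Q$ has $Q(\one)\ge16/q^4$. The polynomial $C$ is a probability distribution of degree at most $q^8$.
\end{lemma}

\begin{proof}
Consider a point where $X_j,Y_j,X_{j'},Y_{j'}$ are nonnegative and sum to $1$. There $F_j\ge U_j^2/q$ and $F_{j'}\ge U_{j'}^2/q$, so $\max\{F_j,F_{j'}\}\ge1/(16q)$. The distance from $\xi$ to the nonnegative real axis is at least $\sin(2\pi/q)\ge4/q$. Hence
\[
Q=|F_j-\xi F_{j'}|^2\ge\left(\frac1{16q}\cdot\frac4q\right)^2=\frac1{16q^4}.
\]
By homogeneity, $Q(\one)\ge4^4/(16q^4)=16/q^4$. Also $\|Q\|\le4$, because $\|F_j\|=1$.

Let $T=384q^4$, and let $\alpha$ be a vector of four nonnegative integers with sum $T$. In the product $Q\cdot(X_j+Y_j+X_{j'}+Y_{j'})^{T-4}$, the monomial with exponents $\alpha$ has coefficient
\[
\frac{(T-4)!}{\alpha_1!\cdots\alpha_4!}\sum_\beta Q_\beta\prod_{i=1}^4(\alpha_i)_{\beta_i}.
\]
Here $Q_\beta$ are the coefficients of $Q$ and $(\cdot)_{\beta_i}$ is a falling factorial. The difference $\prod_i\alpha_i^{\beta_i}-\prod_i(\alpha_i)_{\beta_i}$ counts certain $4$-tuples with a repeated entry from a set of size $T$, so it lies in $[0,6T^3]$. The sum over $\beta$ is therefore at least
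\[
Q(\alpha)-24T^3\ge T^4/(16q^4)-24T^3=0.
\]
Thus every factor of $C$ has nonnegative coefficients, and it has value $1$ at $\one$. The degree of $C$ is at most $384q^7\le q^8$.
\end{proof}

The next lemma is a routine use of random codes. Property (P1) is the abelian case of the Alon--Roichman theorem~\cite{ar}.

\begin{lemma}
There are public parameters satisfying (P1)--(P3).
\end{lemma}

\begin{proof}
Choose everything uniformly at random. For $g\ne0$, Hoeffding's inequality gives
\[
\Pr\Big[\sum_s\operatorname{Re}\chi_s(g)>d/2\Big]\le e^{-d/8}\le1/m.
\]
So some choice of characters avoids all $m-1$ of these events, and it satisfies (P1).

For fixed nonzero $u$ and $v$, the indices $t$ meet the condition in (P2) independently, each with probability at least $1/3$. There are at most $q^d4^\ell\le8^\ell$ pairs $(u,v)$. By Hoeffding's inequality, (P2) fails with probability at most $8^\ell e^{-2R/25}<1/2$. At most $2^{0.012R}$ binary vectors have weight at most $R/1000$, so (P3) fails with probability at most $2^{0.48\ell-\ell}<1/2$.
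\end{proof}

\subsection{Reduction to a single lane}

We first check that rounding costs no security. As in the classical theory of quantization~\cite{widrow}, the reason is that sampling a band-limited density causes no aliasing.

\begin{lemma}\label{lem:round}
Let $J$ be the sum of independent variables $\Round(z_1),\dots,\Round(z_n)$, and let $z=\prod_iz_i$. Then the distribution of $J$ depends only on $z$, and $\Ex|\omega^J-z|^2\le4n/q$.
\end{lemma}

\begin{proof}
Put $\gamma_a=\binom{2r}{r+a}/\binom{2r}r$. Expanding the power of the cosine gives
\[
\Pr[\Round(z_i)=j]=\frac1q\sum_{a=-r}^r\gamma_a\,z_i^a\,\omega^{-aj}.
\]
The integers $-r,\dots,r$ represent each residue modulo $q$ once. Hence $\Ex[\omega^{aJ}]=\gamma_a^nz^a$ for $|a|\le r$, and these numbers determine the distribution of $J$. Since $\gamma_1=r/(r+1)$, we have $\Ex|\omega^J-z|^2=2-2\gamma_1^n\le2n/(r+1)\le4n/q$.
\end{proof}

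\begin{lemma}\label{lem:lane}
If $\sum_ix_i=\sum_ix'_i$, then $\TV(\View(\vec x),\View(\vec x'))\le8^{\ell n}\delta^{R/8}$.
\end{lemma}

\begin{proof}
We also tell the server who sent each final message, which can only increase the distance. Write $w_i,Z_i,K_i,f_i$ for the vectors of user $i$, and condition on $w_1,\dots,w_n$.

Let $\varphi(c,y)$ be the probability, over the slots, that $(E(c),0)=y$. Its Fourier expansion is
\[
\varphi(c,y)=4^{-\ell}\sum_{u\in\F_q^d}\sum_{v\in\F_2^{2\ell}}\hat\varphi(u,v)\,\omega^{u\cdot c}(-1)^{v\cdot y},
\qquad
\hat\varphi(u,v)=\Ex\big[\omega^{-u\cdot c}(-1)^{v\cdot(E(c),0)}\big],
\]
where $c$ is uniform in the expectation. We have $|\hat\varphi|\le1$, and $\hat\varphi(u,0)=0$ for $u\ne0$.

Given its packets, user $i$ sends $f_i$ with probability $\varphi(w_i-\Gamma Z_i,f_i+HK_i)$. Substitute the expansion and average over the packets. For each value of $(f_1,\dots,f_n)$, the joint distribution restricts to the following measure on token messages:
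\begin{equation}\label{eq:fourier}
\sum_{\substack{u_1,\dots,u_n\\ v_1,\dots,v_n}}\ \prod_{i=1}^n\Big(4^{-\ell}\hat\varphi(u_i,v_i)\,\omega^{u_i\cdot w_i}(-1)^{v_i\cdot f_i}\Big)\ \prod_{t=1}^R\Phi\Big(\prod_{i=1}^n\tau_{a_{it},b_{it}}(SC)\Big).
\end{equation}
Here $a_{it}=-(u_i^\top\Gamma)_t$ and $b_{it}=(v_i^\top H)_t$, and the $t$th factor uses the messages of lane $t$.

The terms with $u_1=\dots=u_n$ depend on the $w_i$ only through $\sum_iw_i$. Consider any other nonzero term. It has a user $i$ with $u_i\ne0$, and hence with $v_i\ne0$. It also has a user $i'$ with $u_{i'}\ne u_i$. By (P2), applied to $u_i-u_{i'}$ and $v_i$, at least $R/8$ lanes have $b_{it}=1$ and $a_{it}\ne a_{i't}$. In each such lane, the factors $\tau_{a_{it},1}S$ and $\tau_{a_{i't},b_{i't}}C$ together contribute norm at most $\delta\le1$. All remaining twists of $S$ and $C$ have norm $1$. So the norm of the term, summed over the $4^{\ell n}$ values of $(f_1,\dots,f_n)$, is at most $\delta^{R/8}$.

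There are at most $8^{\ell n}$ terms. The conditional distribution of the view is thus within norm $8^{\ell n}\delta^{R/8}$ of a measure determined by $\sum_iw_i$. By Lemma~\ref{lem:round}, this sum has the same distribution under $\vec x$ and $\vec x'$. Averaging over the $w_i$ and applying the triangle inequality proves the lemma.
\end{proof}

\subsection{Understanding shuffled tokens}

The bits of tokens with a common lane and label can be read when there are far fewer than $p$ such tokens. Their parity is hidden when there are far more than $p$.

Call a list of tokens with a common lane and label \emph{readable} if exactly one perfect matching between their left and right messages has all its inner products in $\{0,1\}$. That matching is then the true one, and it reveals the sum of the bits.

\begin{lemma}\label{lem:tokens}
\leavevmode
\begin{itemize}
\item[(a)] Any $T\le p/4$ tokens with a common lane and label, and with fixed bits, are readable except with probability $8T^2/p^2+T^2p^{1-D}$.
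\item[(b)] For every label $j$, we have $\|\Phi(\tilde L_j^D)\|\le2\cdot4^Dq^{-D/10}$.
\end{itemize}
\end{lemma}

\begin{proof}
Call the left vectors $y_1,\dots,y_T$ \emph{generic} if no two are proportional. This fails with probability at most $T^2p^{1-D}$.

(a) Fix generic left vectors. The right vectors $y'_1,\dots,y'_T$ are independent, and $\langle y_i,y'_{i'}\rangle$ is uniform in $\F_p$ for $i\ne i'$. A second valid matching gives a cycle of some length $l\ge2$ along which all these inner products lie in $\{0,1\}$. A cycle uses $l$ different right vectors, so it has this property with probability $(2/p)^l$. A union bound gives $\sum_{l\ge2}(2T/p)^l\le8T^2/p^2$.

(b) Relative to the uniform distribution on pairs $(y,y')$ with $y\ne0$, the signed measure $\Phi(B_j)$ has density
\[
\psi(y,y')=\frac p2\big(\one[\langle y,y'\rangle=0]-\one[\langle y,y'\rangle=1]\big).
\]
Permuting the left vectors does not change the multiset of messages. Therefore
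\[
\|\Phi(B_j^T)\|\le\Ex\left|\frac1{T!}\sum_{\pi}\prod_{i=1}^T\psi(y_{\pi(i)},y'_i)\right|,
\]
where $\pi$ ranges over the permutations of $[T]$ and the pairs $(y_i,y'_i)$ are independent and uniform.

For any fixed left vectors the expectation is at most $1$, because $\Ex_{y'}|\psi(y,y')|=1$. For generic left vectors, $\Ex_{y'}[\psi(y_i,y')\psi(y_{i'},y')]$ equals $p/2$ if $i=i'$ and $0$ otherwise. The $T!$ products are then orthogonal, and each has mean square $(p/2)^T$. By Cauchy--Schwarz and $T!\ge(T/e)^T$,
\[
\|\Phi(B_j^T)\|\le(2p/T)^{T/2}+T^2p^{1-D}.
\]
For $D\le T\le2D$, each term on the right is at most $(4q^{-1/5})^{D/2}=2^Dq^{-D/10}$. Now expand
\[
\|\Phi(\tilde L_j^D)\|\le\sum_{l=0}^D\binom Dl q^{-(D-l)}\|\Phi(B_j^{2l})\|.
\]
For $l\ge D/2$, use the bound just proved. For $l<D/2$, use $q^{-(D-l)}\le q^{-D/2}$ and $\|\Phi(B_j^{2l})\|\le1$. The sum is at most $2^D\cdot2\cdot2^Dq^{-D/10}$.
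\end{proof}

\subsection{Cancellation within a lane}

A typical packet has about $q^8$ tokens of each label, which is well below $p$. We now show that all such multisets cancel exactly in the product that defines $\delta$. Every remaining term contains a $D$th power of some $\tilde L_j$.

\begin{lemma}\label{lem:cancel}
We have $\delta\le q^{-D/20}$.
\end{lemma}

\begin{proof}
Fix $a\ne a'$ and $b'$ in~\eqref{eq:delta}. Put $A_j=\omega^{2aj}\tilde L_j$, so that $\|A_j\|=1$ and
\[
\tau_{a,1}S=\binom{D+q-1}{q-1}^{-1}h_D(A_0,\dots,A_{q-1}).
\]
Let $F=\tilde L$ if $b'=0$ and $F=L$ if $b'=1$. In both cases $\tau_{a',b'}F_j=\omega^{2a'j}\tilde L_j$. For each pair $j<j'$, take $\xi=\omega^{2(a-a')(j'-j)}$. This differs from $1$ because $q$ is an odd prime. So $F_j-\xi F_{j'}$ is one of the factors in the definition of $C$, and
\[
\tau_{a',b'}(F_j-\xi F_{j'})=\omega^{2(a'-a)j}(A_j-A_{j'}).
\]
Removing this factor for every pair gives
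\[
\tau_{a',b'}C=V\cdot C',\qquad V=\prod_{j<j'}(A_j-A_{j'}),\qquad
\|C'\|\le\prod_{Q\in\mathcal Q}\frac4{Q(\one)}\le q^{4q^3},
\]
where the last step uses Lemma~\ref{lem:polya}.

The classical formula for the divided differences of a power is
\[
h_D(A_0,\dots,A_{q-1})=\sum_j\frac{A_j^{D+q-1}}{\prod_{j'\ne j}(A_j-A_{j'})}.
\]
Multiplying by $V$ clears the denominators and gives $V\,h_D(A_0,\dots,A_{q-1})=\sum_jA_j^{D+q-1}V_j$. Up to sign, each $V_j$ is a product of at most $q^2$ of the differences in $V$, so $\|V_j\|\le2^{q^2}$. By Lemma~\ref{lem:tokens}(b) and $D=q^9$,
\[
\big\|\Phi(\tau_{a,1}S\cdot\tau_{a',b'}C)\big\|
\le q^{4q^3}\cdot q\cdot2^{q^2}\cdot2\cdot4^Dq^{-D/10}
\le8^Dq^{-D/10}\le q^{-D/20}.\qedhere
\]
\end{proof}

\subsection{Recovering the sum}\label{sec:correct}

Call a lane readable if, for every label, the tokens of all users with that lane and label are readable. Write $\bar Z=\sum_iZ_i$ and $\bar K=\sum_iK_i$. The server proceeds as follows.
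\begin{enumerate}
\item It reads $\bar Z$ from the labels of the left messages, and it finds $\bar K_t$ for every readable lane $t$.
\item The last $\ell$ coordinates of $\sum_if_i$ equal those of $H\bar K$. The server solves these equations for the missing entries of $\bar K$, and it outputs $0$ if the solution is not unique. Subtracting $H\bar K$ from $\sum_if_i$ then gives $\sum_iE(c_i)$.
\item For each $s\in[d]$, it adds up the third coordinates of all triples $(s,\cdot,\cdot)$ in the support of $\sum_iE(c_i)$. It adds $(\Gamma\bar Z)_s$ to the result, obtaining $J_s\in\F_q$.
\item It outputs an element $g\in\G$ that minimizes $\sum_s|\omega^{J_s}-\chi_s(g)|^2$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
The output is $\sum_ix_i$ except with probability $2e^{-d/512}$.
\end{lemma}

\begin{proof}
In a sample from $S$, for an integer $0\le e^*\le D$,
\[
\Pr[e_j\ge e^*]=\frac{\binom{D-e^*+q-1}{q-1}}{\binom{D+q-1}{q-1}}=\prod_{l=1}^{q-1}\Big(1-\frac{e^*}{D+l}\Big).
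\]
For $e^*=\lceil q^{8.1}\rceil$ this is at most $\exp(-q^{0.1}/2)$. Suppose that in a given lane no user has any $e_j\ge e^*$. Then each label has at most $n(2q^{8.1}+q^8)\le q^{8.2}$ tokens, because $n\le q^{0.05}$. By Lemma~\ref{lem:tokens}(a), the lane is unreadable with probability at most
\[
nq\exp(-q^{0.1}/2)+q\big(8q^{-1.2}+q^{16.4}p^{1-D}\big)\le\frac1{2000}.
\]
Lanes are independent. By Hoeffding's inequality, more than $R/1000$ of them are unreadable with probability at most $\exp(-2R/2000^2)\le e^{-d/512}$. Otherwise step 2 succeeds, by (P3).

Let $x=\sum_ix_i$ and $\bar w=\sum_iw_i$. If step 2 succeeds and the users' slots for coordinate $s$ are distinct, then $J_s=\bar w_s$. Define $\zeta_s=4$ if two users choose the same slot for $s$, and $\zeta_s=|\omega^{\bar w_s}-\chi_s(x)|^2$ otherwise. Whenever step 2 succeeds, we have $|\omega^{J_s}-\chi_s(x)|^2\le\zeta_s$ for all $s$.

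The variables $\zeta_s$ are independent and lie in $[0,4]$. By Lemma~\ref{lem:round}, $\Ex[\zeta_s]\le4n^2/q+4n/q\le1/8$. Hoeffding's inequality gives $\sum_s\zeta_s<d/4$ except with probability $e^{-d/512}$. When both good events occur, (P1) and the triangle inequality in $\mathbb C^d$ show that $x$ is the unique minimizer in step 4.
\end{proof}

\subsection{Choosing the parameters}\label{sec:params}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\rho=\sigma/(\kappa+\log m)$, and let $c_0$ be a large absolute constant.

Suppose first that $\rho>n^{c_0}$. Choose a prime $q\in[\rho^{1/20},2\rho^{1/20}]$. Then $q\ge\max\{q_0,n^{20}\}$. Put $d=\lceil8\sigma/(q^{11}\log q)\rceil$, so that
\[
d\ge\sigma/q^{12}\ge2^{-12}\rho^{2/5}(\kappa+\log m)\ge1024(\kappa+\log m).
\]
By Theorem~\ref{thm:main}, $\Prot_{q,d}$ has security at least $\sigma$ and error at most $2e^{-2\kappa}\le2^{-\kappa}$. It uses at most $3200\,\sigma/\log q=O(\sigma/\log(n+\rho))$ messages.

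Suppose now that $\rho\le n^{c_0}$, so $\log(n+\rho)=O(\log n)$. Here we use the IKOS protocol. For $n\ge19$ the claim is~\eqref{eq:old}. For $n<19$ it is the bound $O(\sigma+\log m)$ of~\cite{ikos}, which we verify for general $\G$.

Let two users each draw $k$ uniform shares, with sums $g_1$ and $g_2$, and reveal the $k$ unordered pairs of corresponding shares. Let $\chi$ be a nontrivial character. The conditional mean of $\chi(g_1)$ is a product of $k$ independent terms, each with mean square modulus $1/2$. By Parseval's identity, $g_1$ is on average within distance $\frac12\sqrt{m2^{-k}}$ of uniform given the pairs, while $g_1+g_2$ is determined by them. Now add the last shares $x_1-g_1$ and $x_2-g_2$. Changing the two inputs while keeping their sum moves the view by at most $\sqrt{m2^{-k}}$. At most $n-1$ such changes connect any two input vectors with equal sums.
\end{proof}

\subsection{The lower bounds}\label{sec:lower}

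Both parts of Theorem~\ref{thm:lower} reduce to lower bounds on the norm of a product of polynomials in many variables, a subject studied in~\cite{bbem}. Part (a) is a version of the argument of~\cite{gmpv}, which also inspects a random subset of the messages. Part (b) uses estimates for polynomial factors in the style of Mignotte~\cite{mignotte}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta$ be the difference between the message distributions of user 1 on two distinct inputs $x$ and $x'$. The server distinguishes $(x,0,\dots,0)$ from $(x',0,\dots,0)$ with advantage at least $1/2$. So $\|\Delta\|\ge1$ and $k\ge1$.

Let $M$ be the distribution of the other users' messages when user 2 has a uniform input and the rest have input $0$. Compare $(x,g,0,\dots,0)$ with $(x',g+x-x',0,\dots,0)$ and average over $g$. This gives
\[
\|\Delta M\|\le2^{1-\sigma}.
\]

(a) Let $\Theta_z$ be the ring homomorphism that replaces every variable $X$ by $zX+1-z$, and take $z=1/(4nk)$. This map does not increase norms. Its inverse $\Theta_{1/z}$ increases the norm of a polynomial of degree at most $k$ by a factor of at most $(2/z)^k$. The distribution $\Theta_zM$ has constant term at least $(1-z)^{nk}\ge3/4$. Hence
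\[
2^{1-\sigma}\ge\|\Theta_z\Delta\cdot\Theta_zM\|\ge\Big(\frac34-\frac14\Big)\|\Theta_z\Delta\|\ge\frac12(8nk)^{-k}.
\]

(b) The polynomial $\Delta$ has at most $(N+1)^k$ coefficients. By Parseval's identity, there is a point $y$ with all coordinates of modulus $1$ such that $|\Delta(y)|\ge(N+1)^{-k/2}$. Put
\[
y(z)=\one+\frac{2-z-z^{-1}}4\,(y-\one),\qquad A(z)=z^k\Delta(y(z)),\qquad B(z)=z^{(n-1)k}M(y(z)).
\]
Then $A$ and $B$ are polynomials of degree at most $2k$ and $2(n-1)k$, with $|A(-1)|=|\Delta(y)|$ and $B(1)=1$. For $|z|=1$, the point $y(z)$ lies on the segment from $\one$ to $y$, so $|A(z)B(z)|\le2^{1-\sigma}$.

Reflect the roots of $A$ in the unit circle where necessary. This gives a polynomial $\tilde A(z)=\lambda\prod_{l=1}^{2k}(1-\alpha_lz)$ with all $|\alpha_l|\le1$ and $|\tilde A|=|A|$ on the circle. Evaluating at $-1$ shows that $|\lambda|\ge4^{-k}(N+1)^{-k/2}$.

Every coefficient of $\tilde AB$ has modulus at most $2^{1-\sigma}$. Dividing by $\tilde A$ as a power series, we see that the coefficients of $B$ are dominated by those of $2^{1-\sigma}|\lambda|^{-1}(1-z)^{-2k-1}$. Summing up to degree $2(n-1)k$ yields
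\[
1=B(1)\le2^{1-\sigma}|\lambda|^{-1}\binom{2nk+1}{2k+1}\le2^{1-\sigma}\,4^k(N+1)^{k/2}(en)^{2k+1}.
\]
Thus $\sigma=O(k\log(nN))$.
\end{proof}

\end{document}
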